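\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\bf A Priori Step Sizes for Low-Rank Optimization\\ Over Hankel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

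\begin{document}
\maketitle

\begin{abstract}
Under a constraint qualification, a minimizer of a smooth function over the low-rank matrices of an affine set is an $\alpha$-stationary point, that is, a fixed point of a projected gradient step on the Lagrangian. The known range of the step $\alpha$ depends on the minimizer. We ask whether one step can be fixed in advance for all global minimizers of all objectives with $1$-Lipschitz gradient. In general it cannot. For $n\times n$ Hankel matrices it can, although the constraint qualification fails, and for each fixed rank $r$ we determine the largest such step up to constant factors. Over the complex numbers it is of order $1$, uniformly in $n$. Over the real numbers it is of order $n\,e^{-4Gn/\pi}$, where $G$ is Catalan's constant. Over both fields it must decrease with the rank. Consequently, in the worst case, ADMM for real Hankel approximation needs an exponentially large penalty parameter before the solution is even a fixed point.
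\end{abstract}

\section{Introduction}

Let $\K$ be $\R$ or $\C$, and let $1\le r<n$. We study the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{X\in\K^{n\times n}}&\quad f(X)\\
\text{s.t.}&\quad \langle A^i,X\rangle=b_i,\quad i=1,\dots,l,\\
&\quad \rank(X)\le r,
\end{aligned}\tag{P}
\end{equation}
where $\langle X,Y\rangle=\re\tr(X^*Y)$ and $f$ is a real-valued function with Lipschitz gradient. We scale $f$ so that $\nabla f$ is $1$-Lipschitz. The affine set defined by the equations is denoted by $\cL$, and the set of matrices of rank at most $r$ by $\K(r)$. A central case is the space $\cL=\cH_n^\K$ of Hankel matrices, which occurs in system identification and spectral estimation \cite{Mar}.

Without affine constraints, every global minimizer satisfies $X\in\Pi_{\K(r)}(X-\alpha\nabla f(X))$ for all $0<\alpha\le1$. This type of condition is due to Beck and Eldar \cite{BE} for sparse vectors; see \cite{LSX} for matrices. It is useful for algorithms because the step is known before the problem is solved.

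Li, Xiu and Luo \cite{LXL} carried the condition over to \eqref{P}, with $\K=\R$, by replacing $f$ with the Lagrangian $L(\cdot,y)$. Under linear independence assumptions, they proved that a local minimizer is $\alpha$-stationary for all $\alpha$ below
\[
\beta=\sigma_r(X)/\|\nabla_XL(X,y)\|_2 .
\]
Their analysis was continued by Li and Luo \cite{LL}, and Yang, Gao and Yuan \cite{YGY} developed a first- and second-order tangent calculus for such sets. These results concern one point at a time and give no lower bound for $\beta$. Moreover, for Hankel matrices with $r\le n-2$, the assumptions of \cite{LXL} fail at every feasible point $X$. Indeed, for independent $u,v\in\ker X$, the matrix $uv^\top-vu^\top$ is normal both to $\cH_n^\R$ and to the fixed-rank manifold.

For $f=\frac12\|\cdot-H\|_F^2$, stationarity with step $1$ means that the Lagrangian has a saddle point. Sufficient conditions for this, in terms of a singular value gap at a dual solution, are given in \cite{GRG}; see also \cite{ACO}. They too depend on the instance. The geometry of low-rank Hankel approximation is studied in \cite{AC,OSS}, and its real and complex rank-one cases in \cite{KPP}.

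We ask for the largest step $\alpha_r(\cL)$ that serves all global minimizers of all objectives at once. To our knowledge this quantity has not been considered before. It can be zero, even for the $3\times3$ triangular matrices. Our main result is that, for $n\ge r+2$,
\begin{equation}\label{main}
\alpha_r(\cH_n^\C)\asymp 1,\qquad
\alpha_r(\cH_n^\R)\asymp n\,\gamma^{-n},\qquad \gamma=e^{4G/\pi}\approx3.21,
\end{equation}
with constants depending only on $r$. Here $G=0.9159\ldots$ is Catalan's constant. The reason for the difference is that an oscillating exponential costs one unit of rank over $\C$ and two over $\R$. Accordingly, we show that over $\R$ the gradient of the Lagrangian is bounded by a multiple of $\sigma_{r-1}(X)$, uniformly in $n$. The base $\gamma$ is known from Beckermann's work \cite{Bec} on the conditioning of positive definite Hankel matrices.

Section 2 contains the estimates for Hankel matrices on which everything rests. Section 3 defines $\alpha_r(\cL)$ and proves \eqref{main}. Section 4 treats the two model problems of \cite{LXL}, Hankel approximation and low-rank representation, and Section 5 lists what remains open.

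We use the following notation. Put $d=n-1$ and index rows and columns by $0,\dots,d$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\|X\|_2$ and $\|X\|_F$ are its spectral and Frobenius norms. Distances between matrices and the projection $\Pi$ refer to the Frobenius norm. The space of complex polynomials of degree at most $k$ is $\cP_k$. We identify $\C^n$ with $\cP_d$, so that the Euclidean norm $\|u\|$ is the norm of $L^2(\mu)$, where $\mu$ is normalized arc length on the unit circle $\T$. The norms $\|\cdot\|_{L^1}$ and $\|\cdot\|_\infty$ are also taken on $\T$. Finally, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $r$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Estimates for Low-Rank Hankel Matrices}

In this section we construct normal vectors of small spectral norm and bound the cost of lowering the rank of a Hankel matrix. We first recall the polynomial description of these matrices.

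Write $\cH=\cH_n^\K$ and $\cF_r=\cH\cap\K(r)$. For any matrix $N$, any $X=(x_{a+b})\in\cH$ and any $g=\sum g_kz^k\in\cP_{2d}$, put
\[
\widehat N(z)=\sum_{a,b}N_{ab}z^{a+b},\qquad X[g]=\sum_kx_kg_k .
\]
We call $\widehat N$ the \emph{symbol} of $N$. Then $\sum X_{ab}N_{ab}=X[\widehat N]$ and $u^\top Xv=X[uv]$. A matrix in $\K^{n\times n}$ is orthogonal to $\cH$ exactly when its symbol vanishes. For a subspace $W\subseteq\cP_d$, let $W\otimes W$ be the span of the matrices $uv^\top$ with $u,v\in W$.

\begin{lemma}\label{kernel}
Let $X\in\cH$ have rank $r$, where $1\le r\le d$.
\begin{itemize}
\item[(i)] There is a nonzero $p\in\cP_r$ with coefficients in $\K$ such that $X[p\cP_{2d-r}]=0$ and the kernel of $X$ in $\C^n$ is $p\cP_{d-r}$.
\item[(ii)] Every element of $T_X:=\{D\in\cH: D[p^2\cP_{2d-2r}]=0\}$ is the velocity at $X$ of a smooth curve in $\cF_r$.
\end{itemize}
\end{lemma}

\begin{proof}
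Part (i) is Sylvester's theorem on binary forms \cite[Section 1.3]{IK}. Part (ii) is also classical, and we recall the argument, working over $\K$. The pairs $(q,Y)\in(\cP_r\setminus\{0\})\times\cH$ with $Y[q\cP_{2d-r}]=0$ form a manifold of dimension $2r+1$, and each such $Y$ lies in $\cF_r$. Its tangent space at $(p,X)$ consists of the pairs $(\dot q,D)$ with
\[
D[pu]+X[\dot qu]=0\qquad(u\in\cP_{2d-r}).
\]
These equations imply $D\in T_X$. If $D=0$, they give $\dot q\cP_{d-r}\subseteq p\cP_{d-r}$, so $\dot q\in\K p$. The velocities $D$ therefore fill a space of dimension $2r=\dim T_X$.
\end{proof}

Define
\[
\omega(z)=\sum_{a=0}^d|z|^{2a},\qquad V_z=\frac{(z^{a+b})_{a,b}}{\omega(z)},\qquad
\|g\|_\K=\sup_{z\in\K}\frac{|g(z)|}{\omega(z)}\quad(g\in\cP_{2d}).
\]
The matrix $V_z$ is Hankel of rank one, with $\|V_z\|_F=1$ and $V_z[g]=g(z)/\omega(z)$. By Lemma \ref{kernel}(i), every element of $\cF_1$ is a multiple of some $V_z$ with $z\in\K$, or of $V_\infty=\lim_{x\to+\infty}V_x$. Hence
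\begin{equation}\label{rankone}
|Y[g]|\le\|Y\|_F\,\|g\|_\K\qquad(Y\in\cF_1).
\end{equation}

Clearly $\|\widehat N\|_\C\le\|N\|_2$. The next lemma is a converse. It is a finite, dual form of the description of trace class Hankel operators, and its proof uses the usual dyadic decomposition \cite{Pel,Roc}.

\begin{lemma}\label{lift}
There is an absolute constant $K_0\ge1$ such that every $g\in\cP_{2d}$ is the symbol of a matrix $N$ with $\|N\|_2\le K_0\|g\|_\C$.
\end{lemma}

\begin{proof}
By equivalence of norms we may assume $d\ge4$. Let $\|g\|_\C=1$. We use two facts.

(a) Suppose that the coefficients of $h$ are supported in $[k_1,k_2]$, and let $I$ be a nonempty set of integers in $[\max(0,k_2-d),\min(d,k_1)]$. Consider the matrix with entries $h_{a+b}/|I|$ in the rows $a\in I$ and zeros elsewhere. It has symbol $h$ and spectral norm at most $\|h\|_\infty/|I|$.

(b) Multiplying the $k$th coefficient by a tent $(1-|k-c|/m)_+$, with integers $c$ and $m\ge1$, is convolution with a modulated Fej\'er kernel. It does not increase the maximum modulus on any circle centered at $0$.

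Choose $m=2^J$ with $d/8<m\le d/4$. Let $\chi_0$ be the indicator of $\{0,1\}$. For $j\ge1$, let $\chi_j$ be the piecewise linear hat with support $[2^{j-1},2^{j+1}]$ and value $1$ at $2^j$; it is a tent plus half of another tent. Then $\chi_0+\dots+\chi_J=1$ on $\{0,\dots,m\}$. Put $g^{(j)}=\sum_k\chi_j(k)g_kz^k$.

For $j\ge1$ we have $|g|\le2^j$ on the circle $|z|=1-2^{-j}$. By (b) and $\deg g^{(j)}\le2^{j+1}$,
\[
\|g^{(j)}\|_\infty\le(1-2^{-j})^{-2^{j+1}}\cdot\tfrac32\,2^j\le24\cdot2^j .
\]
The last bound also holds for $j=0$, by Cauchy's estimates. Apply (a) to each $g^{(j)}$, $j\le J$, with $I=\{0\}$ if $j\le2$ and $I=[2^{j-3},2^{j-2})$ otherwise. All these matrices have norm at most $192$. For $j\ge3$ their nonzero columns lie in $(2^{j-2},2^{j+1})$, so those with $j$ in one residue class modulo $3$ occupy disjoint rows and disjoint columns. Thus $g_-=\sum_{j\le J}g^{(j)}$ is the symbol of a matrix whose norm is bounded by an absolute constant. Also $\|g_-\|_\infty\le12n$.

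The reversal $g\mapsto z^{2d}g(1/z)$ preserves $\|g\|_\C$ and corresponds to reversing rows and columns. It yields a polynomial $g_+$ with the same properties for the highest coefficients. The remainder $g-g_--g_+$ is bounded by $25n$ on $\T$, and its coefficients are supported in $[m,2d-m]$. The tents of half-width $m$ centered at multiples of $m$ split it into at most $17$ pieces. For each piece, (a) permits
\[
|I|=1+\min\{d,\ k_1,\ 2d-k_2,\ d-(k_2-k_1)\}>m,
\]
which gives a matrix of norm at most $25n/m\le250$.
\end{proof}

For stationarity, the rows and columns of $N$ must also lie in the kernel of $X$. We now show that this costs only a factor depending on the rank. Factorization by means of a positive majorant is familiar from truncated Toeplitz operators \cite{BBK}. Here we construct a majorant only outside a short set, and treat the remaining sign changes by splitting the zeros alternately.

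\begin{proposition}\label{divide}
There is an absolute constant $K_1\ge1$ with the following property. Let $1\le k\le d$, $0\ne p\in\cP_k$ and $W=p\cP_{d-k}$. If $\widehat{N_0}\in p^2\cP_{2d-2k}$, then there is $N\in W\otimes W$ with
\[
\widehat N=\widehat{N_0},\qquad \|N\|_2\le K_1k^2\|N_0\|_2 .
\]
\end{proposition}

\begin{proof}
Put $m=d-k$ and let $P$ be the orthogonal projector onto $W$. Then $PN_0P^\top\in W\otimes W$, and
\[
N_0-PN_0P^\top=(I-P)N_0+PN_0(I-P)^\top
\]
is a sum of two matrices of rank at most $k$ and norm at most $\|N_0\|_2$. Its symbol $h$ lies in $p^2\cP_{2m}$. Singular value decompositions of the two terms give $\|h\|_{L^1}\le2k\|N_0\|_2$. It therefore suffices to write $h$ as a sum of three products $uv$ with $u,v\in W$ and $\|u\|\|v\|\le Ck\|h\|_{L^1}$. In this proof $C$ denotes absolute constants.

On $\T$ write $h=p^2z^m(t_1+it_2)$, where $t_1,t_2$ are real trigonometric polynomials of degree at most $m$. Then $|p|^2|t_j|\le|h|$.

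\emph{Step 1: a majorant outside a short set.} Let $\kappa(z,\zeta)=\sum_je_j(z)\overline{e_j(\zeta)}$, where $(e_j)$ is an orthonormal basis of $W$. On $\T$ we have $|\kappa|\le n$ and $\int\kappa(z,z)\,d\mu=n-k$. Hence the set
\[
\Omega=\{z\in\T:\kappa(z,z)<n/2\}
\]
has length at most $4\pi k/n$. Let $\Delta_z$ be the arc of length $1/(2n)$ centered at $z$. By Bernstein's inequality, $|\kappa(z,\zeta)|\ge n/4$ whenever $z\notin\Omega$ and $\zeta\in\Delta_z$.

Put $h^*(\zeta)=\max_{\Delta_\zeta}|h|$. Bernstein's inequality in $L^1$ \cite[Chapter X]{Zyg} gives
\[
\|h^*\|_{L^1}\le\|h\|_{L^1}+\tfrac1{2n}\|h'\|_{L^1}\le2\|h\|_{L^1}.
\]
Define
\[
t_0(z)=\frac{64\pi}{n}\int_\T h^*(\zeta)\,\Big|\frac{\kappa(z,\zeta)}{p(z)}\Big|^2d\mu(\zeta).
\]
This is a nonnegative trigonometric polynomial of degree at most $m$. Keeping only $\zeta\in\Delta_z$ shows that $|p|^2t_0\ge|h|$ outside $\Omega$. Since $\int|\kappa(z,\zeta)|^2d\mu(z)=\kappa(\zeta,\zeta)\le n$, we also have $\int|p|^2t_0\,d\mu\le128\pi\|h\|_{L^1}$. Now
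\[
h=p^2z^m\big[(t_0+t_1)+i(t_0+t_2)-(1+i)t_0\big].
\]
Each of $t=t_0+t_1$, $t_0+t_2$ and $t_0$ is nonnegative outside $\Omega$ and satisfies $\int|p|^2|t|\,d\mu\le C\|h\|_{L^1}$. It remains to factor $p^2z^mt$ for such a $t$.

\emph{Step 2: factorization.} If $t$ does not change sign, the Fej\'er--Riesz theorem gives $t=\pm|\phi|^2$ with $\phi\in\cP_m$. Then $p^2z^mt=\pm(p\phi)(pz^m\overline\phi)$ on $\T$, and both factors lie in $W$ and have squared norm $\int|p|^2|t|\,d\mu$.

Otherwise, up to finitely many points, $t$ is negative exactly on $\nu$ arcs $(a_j,b_j)$ whose endpoints are its zeros of odd order. These arcs have total length at most $4\pi k/n$. Divide $t$ by $\prod_j\sin\frac{\theta-a_j}2\sin\frac{\theta-b_j}2$ and apply the Fej\'er--Riesz theorem to the quotient. This gives
\[
z^mt=c\,\phi\,\phi^\#AB,\qquad A=\prod_j(z-e^{ia_j}),\quad B=\prod_j(z-e^{ib_j}),
\]
where $|c|=1$, the polynomials $\phi,\phi^\#$ lie in $\cP_{m-\nu}$, and $|\phi|=|\phi^\#|$ on $\T$. So $p^2z^mt=uv$ with $u=p\phi A\in W$ and $v=cp\phi^\#B\in W$.

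Let $\tau=1-1/n$. The function
\[
\frac{\partial}{\partial\theta}\log|\tau-e^{i\theta}|=\frac{\tau\sin\theta}{(1-\tau)^2+4\tau\sin^2(\theta/2)}
\]
is odd, and on $(0,\pi)$ it lies between $0$ and $\min(n,1/\theta)$. For $|z|=\tau$, the number $\log|B(z)/A(z)|$ is the integral of a translate of this function over the arcs $(a_j,b_j)$. Therefore
\[
\big|\log|B(z)/A(z)|\big|\le\int_0^{4\pi k/n}\min(n,1/\theta)\,d\theta=1+\log(4\pi k).
\]
Put $\tilde v=p\phi B$, so that $|\tilde v|=|v|$ on $\T$. On the circle $|z|=\tau$, both $|u|^2$ and $|\tilde v|^2$ are at most $4\pi ek\,|u\tilde v|$. Since $\tau^{-2d}\le e^2$ and integral means increase with the radius,
\[
\|u\|^2\le e^2\int|u(\tau z)|^2d\mu\le4\pi e^3k\int|u\tilde v|\,d\mu=4\pi e^3k\int|p|^2|t|\,d\mu .
\]
The same bound holds for $\|v\|^2=\|\tilde v\|^2$, which finishes the proof.
\end{proof}

Next we show that a small $\sigma_r(X)$ forces $X$ to be close to a Hankel matrix of lower rank. For infinite Hankel matrices this follows from the theorem of Adamyan, Arov and Krein \cite{AAK}. For finite matrices we use the standard slope argument for error bounds, with the slope supplied by the following lemma.

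\begin{lemma}\label{slope}
Let $1\le r\le d$ and $0\ne p\in\cP_r$, and let $v\in\cP_d$ be a unit vector orthogonal to $p\cP_{d-r}$. If $\widehat N\in v^2+p^2\cP_{2d-2r}$, then
\[
\|N\|_2\ge\varepsilon_r:=(4K_1r^2)^{-2^r}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\|N\|_2$ and $K=K_1r^2$. We may assume $\delta\le1$. Factor $p=\ell_1\cdots\ell_r$ with $\ell_j\in\cP_1$, and set $p_j=\ell_1\cdots\ell_j$ and $W_j=p_j\cP_{d-j}$. Let $v_j$ be the orthogonal projection of $v$ onto $W_j$, and let $s_j=\|v-v_j\|$. Thus $s_0=0$ and $s_r=1$.

Fix $j<r$. The matrix $N-vv^\top+v_jv_j^\top$ has norm at most $\delta+2s_j$, and its symbol lies in $v_j^2+p^2\cP_{2d-2r}\subseteq p_j^2\cP_{2d-2j}$. Hence some $N_j\in W_j\otimes W_j$ has the same symbol and satisfies $\|N_j\|_2\le K(\delta+2s_j)$. This is trivial for $j=0$ and follows from Proposition \ref{divide} otherwise.

Let $\zeta$ be the root of $\ell_{j+1}$, and define $\lambda(u)=(u/p_j)(\zeta)$ for $u\in W_j$. If $\ell_{j+1}$ is constant, then $\zeta=\infty$, and evaluation on $\cP_k$ means taking the coefficient of $z^k$. The kernel of $\lambda$ is $W_{j+1}$, so $|\lambda(v_j)|=\|\lambda\|\,\|v_j-v_{j+1}\|$. Also
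\[
(\lambda\otimes\lambda)(N_j)=(\widehat{N_j}/p_j^2)(\zeta)=\lambda(v_j)^2 .
\]
The left side has modulus at most $\|\lambda\|^2\|N_j\|_2$. It follows that
\[
s_{j+1}^2-s_j^2=\|v_j-v_{j+1}\|^2\le K(\delta+2s_j).
\]
The numbers $\eta_j=\max(s_j,\delta)\le1$ therefore satisfy $\eta_{j+1}^2\le4K\eta_j$, that is, $\eta_j/(4K)\ge(\eta_{j+1}/(4K))^2$. Since $\eta_r=1$ and $\eta_0=\delta$, the assertion follows.
\end{proof}

\begin{proposition}\label{drop}
If $1\le r\le d$ and $X\in\cF_r$, then $\dist(X,\cF_{r-1})\le2\sigma_r(X)/\varepsilon_r$.
\end{proposition}

\begin{proof}
Let $Y$ minimize $\sigma_r(Y)+\frac12\varepsilon_r\|Y-X\|_F$ over $\cF_r$. Comparison with $X$ gives $\|Y-X\|_F\le2\sigma_r(X)/\varepsilon_r$, so it suffices to show that $\rank(Y)<r$.

Suppose that $\sigma=\sigma_r(Y)>0$. Since $Y$ is symmetric, there are a unit vector $v\in\K^n$ orthogonal to $\ker Y$ and a scalar $c\in\K$ with $|c|=1$ such that $Yv=c\sigma\overline v$. This is the spectral theorem over $\R$ and the Takagi factorization over $\C$.

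Extend the functional $D\mapsto D[v^2]$ from $T_Y$ to $\K^{n\times n}$ without increasing its norm, and write the extension as $D\mapsto\sum D_{ab}N_{ab}$. Then $\widehat N-v^2$ is annihilated by $T_Y$. So it lies in $p^2\cP_{2d-2r}$, with $p$ as in Lemma \ref{kernel} for $Y$. By Lemma \ref{slope}, $\|N\|_F\ge\varepsilon_r$. Hence there is $D\in T_Y$ with $\|D\|_F=1$ and $\re(\overline c\,D[v^2])\le-\varepsilon_r$.

Take a smooth curve $Y(t)=Y+tD+O(t^2)$ in $\cF_r$. Its rank is $r$ for small $t$, so its kernel varies smoothly and $\dist(v,\ker Y(t))=1-O(t^2)$. For small $t>0$,
\[
\sigma_r(Y(t))\le\frac{\|Y(t)v\|}{\dist(v,\ker Y(t))}=\sigma+t\re(\overline c\,D[v^2])+O(t^2)\le\sigma-\varepsilon_rt+O(t^2).
\]
This contradicts the choice of $Y$.
\end{proof}

Finally we compare $\|g\|_\C$ with $\|g\|_\R$. The method is Bernstein's classical one for polynomials with a majorant on the real line; compare \cite{Bec}. Put
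\[
\theta_j=\frac{\pi j}{n},\qquad \Lambda_n=\prod_{j=1}^{n-1}\Big(1+\frac1{\sin\theta_j}\Big).
\]

\begin{lemma}\label{catalan}
The following statements hold.
\begin{itemize}
\item[(i)] Every real $g\in\cP_{2d}$ satisfies $\|g\|_\C\le\Lambda_n\|g\|_\R$.
\item[(ii)] There is a real $q\in\cP_{2d}$ with $\|q\|_\R\le1$ and $|q(i)|\ge n\Lambda_n/2$.
\item[(iii)] $\Lambda_n\sim\gamma^n/(2n)$ as $n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S(z)=\prod_{j=1}^d(z^2+2iz\sin\theta_j-1)$. Its zeros $\pm\cos\theta_j-i\sin\theta_j$ lie in the open lower half-plane. For real $x$, the $j$th factor has modulus
\[
b_j(x)=\big((x^2-1)^2+4x^2\sin^2\theta_j\big)^{1/2}=|x^2-e^{2i\theta_j}|,
\]
so $|S(x)|=\prod_jb_j(x)=\omega(x)$.

(i) The function $g/S$ is bounded and holomorphic in the upper half-plane, so $|g|\le\|g\|_\R|S|$ there. Let $\tau=|z|$. Since $b_j(\tau)\ge(\tau^2+1)\sin\theta_j$ and $b_j(\tau)\ge2\tau\sin\theta_j$,
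\[
|S(z)|\le\prod_j(\tau^2+1+2\tau\sin\theta_j)\le\Lambda_n\prod_jb_j(\tau)=\Lambda_n\,\omega(z).
\]
The lower half-plane follows by conjugation.

(ii) The polynomial $q(z)=\frac12(S(z)+S(-z))$ equals $\re S$ on the real line. The values $S(\pm i)=(-1)^d\prod_j(2\pm2\sin\theta_j)$ do not have opposite signs. Since $\prod_j2\sin\theta_j=n$, we have $|S(i)|=n\Lambda_n$.

(iii) The trapezoidal rule and the integral $\int_0^\pi\log(2+2\sin\theta)\,d\theta=4G$ give
\[
\log(n\Lambda_n)=\sum_{j=1}^{n-1}\log(2+2\sin\theta_j)=\frac{4Gn}\pi-\log2+O(1/n).\qedhere
\]
\end{proof}

\section{Optimality Conditions with an A Priori Step}

We now define the a priori step and bound it from both sides. Let
\[
L(X,y)=f(X)+\sum_iy_i(\langle A^i,X\rangle-b_i),
\]
and let $\cL^\perp$ be the real span of the $A^i$. Part (i) below is taken from \cite[Definition 3.1]{LXL}.

\begin{definition}
Let $\alpha>0$.
\begin{itemize}
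\item[(i)] A feasible point $X$ of \eqref{P} is \emph{$\alpha$-stationary} if $X\in\Pi_{\K(r)}(X-\alpha\nabla_XL(X,y))$ for some $y\in\R^l$.
\item[(ii)] The \emph{a priori step} $\alpha_r(\cL)$ is the supremum of those $\alpha$ such that, for every $f$ with $1$-Lipschitz gradient, every global minimizer of \eqref{P} is $\alpha$-stationary. It is $0$ if there is no such $\alpha$.
\end{itemize}
\end{definition}

\begin{proposition}\label{reduce}
Let $X$ be feasible for \eqref{P}.
\begin{itemize}
\item[(i)] $X$ is $\alpha$-stationary if and only if some $Z\in-\nabla f(X)+\cL^\perp$ satisfies
\begin{equation}\label{stat}
X^*Z=0,\qquad ZX^*=0,\qquad \alpha\|Z\|_2\le\sigma_r(X).
\end{equation}
\item[(ii)] If $X$ is a global minimizer, then $X\in\Pi_{\cL\cap\K(r)}(H)$ for $H=X-\nabla f(X)$. Hence, in defining $\alpha_r(\cL)$, it suffices to consider the objectives $\frac12\|\cdot-H\|_F^2$.
\end{itemize}
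\end{proposition}

\begin{proof}
Part (i) is the Eckart--Young theorem, as in \cite[Proposition 3.1]{LXL}. For (ii), every feasible $Y$ satisfies
\[
0\le f(Y)-f(X)\le\langle\nabla f(X),Y-X\rangle+\tfrac12\|Y-X\|_F^2=\tfrac12\|Y-H\|_F^2-\tfrac12\|X-H\|_F^2 .
\]
Moreover, $f$ and $\frac12\|\cdot-H\|_F^2$ have the same gradient at $X$.
\end{proof}

Even for a linear subspace spanned by rank-one matrices, there may be no a priori step.

\begin{example}
Let $\cL$ be the space of upper triangular $3\times3$ matrices, let $r=2$ and $t>0$, and put
\[
H=\begin{pmatrix}1&t&0\\0&1&t\\0&0&1\end{pmatrix},\qquad
X=\begin{pmatrix}1&t&0\\0&1&t\\0&0&0\end{pmatrix},\qquad
Z=\begin{pmatrix}0&0&0\\0&0&0\\t^2&-t&1\end{pmatrix}.
\]
Every feasible matrix has a zero diagonal entry, so $X$ is a nearest feasible point to $H$. The matrix $Z$ is the only element of $H-X+\cL^\perp$ with $X^*Z=ZX^*=0$. Thus $\alpha_2(\cL)\le(1+t)/t^2$ for every $t$, and $\alpha_2(\cL)=0$.
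\end{example}

For Hankel matrices we have the following necessary conditions. They require no constraint qualification.

\begin{theorem}\label{lower}
Let $\cL=\cH_n^\K$, and let $X$ be a global minimizer of \eqref{P}. There is $y\in\R^l$ such that $Z=-\nabla_XL(X,y)$ satisfies $X^*Z=ZX^*=0$ and the following bounds.
\begin{itemize}
\item[(i)] If $\K=\C$, then $\|Z\|_2\lesssim\sigma_r(X)$.
\item[(ii)] If $\K=\R$ and $r\ge2$, then $\|Z\|_2\lesssim\sigma_{r-1}(X)$.
\item[(iii)] If $\K=\R$, then $\|Z\|_2\lesssim\Lambda_n\,\sigma_r(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g$ be the symbol of the complex conjugate of $-\nabla f(X)$. By Proposition \ref{reduce}(ii),
\begin{equation}\label{opt}
\re\,(Y-X)[g]\le\tfrac12\|Y-X\|_F^2\qquad(Y\in\cF_r).
\end{equation}
If $\rank(X)<r$, take $Y=X+tV_x$ with $x\in\R$ and $t\in\K$, and let $t\to0$. This gives $g=0$, so $Z=0$ is admissible.

Assume from now on that $\rank(X)=r$, and let $p$ be as in Lemma \ref{kernel}. By Lemma \ref{kernel}(ii) and \eqref{opt}, $D[g]=0$ for all $D\in T_X$. Hence $g\in p^2\cP_{2d-2r}$. Lemma \ref{lift} and Proposition \ref{divide} now give a matrix $N$ with
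\begin{equation}\label{N}
\widehat N=g,\qquad XN=NX=0,\qquad\|N\|_2\le K_0K_1r^2\|g\|_\C .
\end{equation}
If $\K=\R$, replace $N$ by its real part. The matrix $Z=\overline N$ belongs to $-\nabla f(X)+\cH^\perp$ and satisfies $X^*Z=ZX^*=0$. It remains to bound $\|g\|_\C$.

\emph{Parts (i) and (ii).} Put $j=1$ in case (i) and $j=2$ in case (ii). Let $Y_0$ be a nearest point to $X$ in $\cF_{r-j}$, and let $\delta=\|Y_0-X\|_F>0$. Applying Proposition \ref{drop} $j$ times, and using that singular values are $1$-Lipschitz, we get $\delta\lesssim\sigma_{r-j+1}(X)$. The matrix $Y_0-X$ has rank at most $2r$, so Lemma \ref{lift} gives
\[
|(Y_0-X)[g]|\le\sqrt{2r}\,\delta\,K_0\|g\|_\C=\tfrac t2\|g\|_\C,\qquad t:=2\sqrt{2r}\,K_0\,\delta\ge\delta .
\]
For $z\in\C$ and $|c|=1$, let $V=cV_z$ in case (i) and $V=\re(cV_z)$ in case (ii). In both cases $V\in\cF_j$, $\|V\|_F\le1$ and $\re V[g]=\re(cg(z))/\omega(z)$. Insert $Y=Y_0+tV$ in \eqref{opt} and take the supremum over $c$ and $z$. This yields
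\[
t\|g\|_\C-\tfrac t2\|g\|_\C\le\tfrac12(\delta+t)^2\le2t^2 .
\]
Thus $\|g\|_\C\le4t\lesssim\delta$, and \eqref{N} gives (i) and (ii).

\emph{Part (iii).} Let $Y_1$ be a nearest point to $X$ in $\cF_{r-1}$, and now put $\delta=\|Y_1-X\|_F$. Then $0<\delta\lesssim\sigma_r(X)$. If $r\ge2$ and $\sigma_{r-1}(X)\le2\delta$, then (iii) follows from (ii). In the remaining cases we claim that
\begin{equation}\label{second}
|(Y_1-X)[g]|\lesssim\delta^2 .
\end{equation}
Let $P$ be the orthogonal projector onto $\ker X$. Since $N=PNP$, we have $(Y_1-X)[g]=\langle N,PY_1P\rangle$. This is zero if $r=1$, because then $Y_1=0$. If $r\ge2$, write $PY_1P=(PY_1)Y_1^\dagger(Y_1P)$, where $Y_1^\dagger$ is the pseudoinverse. We have $\|PY_1\|_F=\|Y_1P\|_F=\|(Y_1-X)P\|_F\le\delta$ and $\sigma_{r-1}(Y_1)\ge\frac12\sigma_{r-1}(X)$. Therefore
\[
|\langle N,PY_1P\rangle|\le\|N\|_2\,\frac{2\delta^2}{\sigma_{r-1}(X)},
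\]
and (ii) gives \eqref{second}.

Now insert $Y=Y_1\pm\delta V_x$ with $x\in\R$ in \eqref{opt}. Together with \eqref{second}, this gives $\|g\|_\R\lesssim\delta$. Lemma \ref{catalan}(i) and \eqref{N} complete the proof.
\end{proof}

To bound the step from above, we use data in which $r-1$ units of rank are tied up by very large entries in two corners. Fix integers $s,s'\ge0$ with $s+s'=r-1$, and put $I=\{s,\dots,d-s'\}$. Let $J$ be the Hankel matrix with ones on the antidiagonals $a+b=s-1$ and $a+b=2d+1-s'$, and zeros elsewhere. It vanishes outside $I^c\times I^c$ and is a permutation matrix on that block. We write $D_I$ for the principal submatrix of $D$ on $I$. If $D$ is Hankel, then $D_I$ is Hankel of order $n-r+1$.

\begin{lemma}\label{limit}
Let $0<\alpha<\alpha_r(\cH)$ and $R\in\cH$. There are $D\in\cH$ and a matrix $Z$ vanishing outside $I\times I$ such that
\[
\rank(D_I)\le1,\qquad\widehat Z=\widehat R-\widehat D,\qquad\alpha\|Z\|_2\le\|D_I\|_2 .
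\]
Moreover, $\|R-D\|_F\le\|R-D^0\|_F$ for every $D^0$ such that $\dist(MJ+D^0,\cF_r)\to0$ as $M\to\infty$. In particular this holds for $D^0=0$.
\end{lemma}

\begin{proof}
Let $X_M=MJ+D_M$ be a nearest point to $MJ+R$ in $\cF_r$. Since $MJ$ is feasible, $D_M$ is bounded. Let $D$ be its limit along a sequence $M\to\infty$. The last assertion is then immediate.

For large $M$, the block of $X_M$ on $I^c\times I^c$ is invertible of order $r-1$. Its Schur complement $\Sigma_M$ has rank at most one and tends to $D_I$. Subtracting $\Sigma_M$ from the block on $I\times I$ leaves a matrix of rank $r-1$, so $\sigma_r(X_M)\le\|\Sigma_M\|_2$.

Since $X_M$ is $\alpha$-stationary, there is $Z_M$ with symbol $\widehat R-\widehat{D_M}$ that satisfies \eqref{stat} at $X_M$. These matrices are bounded, and we let $Z$ be a limit point. Dividing the two equations in \eqref{stat} by $M$ gives $JZ=ZJ=0$. Hence $Z$ vanishes outside $I\times I$. The other properties pass to the limit.
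\end{proof}

\begin{theorem}\label{upper}
Let $n\ge r+2$.
\begin{itemize}
\item[(i)] Over both fields, $\alpha_r(\cH_n^\K)\le1/w$, where $w$ is the largest odd integer not exceeding $r$.
\item[(ii)] With $m=n-r+1$, we have $\alpha_r(\cH_n^\R)\le8n/(m\Lambda_m)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $0<\alpha<\alpha_r(\cH)$. We choose $R\in\cH$ by prescribing its symbol, and take $D=(x_{a+b})$ and $Z$ from Lemma \ref{limit}.

(i) Let $s=(w-1)/2$ and $s'=r-1-s\ge s$, and let $\widehat R=z^{2s}+z^{2d-2s'}$. Let $D^0$ have entries $1/w$ on the antidiagonal $a+b=2s$, which has length $w$, and zeros elsewhere.

We first check that $D^0$ is admissible in Lemma \ref{limit}. If $s=0$, then $MJ+D^0\in\cF_r$. If $s\ge1$, consider the sequence equal to $M(wM)^{-j}$ at the indices $s-1+j(s+1)$, $j\ge0$, and to zero elsewhere. It satisfies a linear recurrence of order $s+1$, so its Hankel matrix has rank at most $s+1$. Adding the lower corner of $MJ$ gives a point of $\cF_r$ equal to $MJ+D^0+O(1/M)$. Consequently
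\[
2\langle R,D\rangle-\|D\|_F^2\ge2\langle R,D^0\rangle-\|D^0\|_F^2=1/w .
\]

Put $k=2(n-r)\ge4$. Since $\rank(D_I)\le1$, the moduli of $x_{2s},\dots,x_{2d-2s'}$, read from one of the two ends, are $\xi,\xi\tau,\dots,\xi\tau^k$ for some $\xi\ge0$ and $0\le\tau\le1$. Each of these numbers occurs at least $w$ times in $D$. Hence
\begin{equation}\label{ends}
\frac1w\le2\xi(1+\tau^k)-w\xi^2\sum_{j=0}^k\tau^{2j},
\end{equation}
and in particular $\xi>0$. If $\tau>0$, then $\tau^2+\tau^4+\tau^6>2\tau^k$, so the sum exceeds $(1+\tau^k)^2$. With $\eta=\xi(1+\tau^k)$, the right side of \eqref{ends} would be less than $2\eta-w\eta^2\le1/w$, a contradiction. Thus $\tau=0$, and \eqref{ends} forces $\xi=1/w$.

It follows that $\|D_I\|_2=1/w$ and that one of $x_{2s}$ and $x_{2d-2s'}$ is zero. The corresponding coefficient of $\widehat Z=\widehat R-\widehat D$ equals $1$. Because $Z$ vanishes outside $I\times I$, this coefficient is a single corner entry of $Z_I$. So $\|Z\|_2\ge1$ and $\alpha\le1/w$.

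(ii) Let $s=r-1$ and $s'=0$. Let $\widehat R=z^{2s}q$, where $q$ is the polynomial of Lemma \ref{catalan}(ii) for matrices of order $m$. By \eqref{rankone} in that order,
\[
\langle R,D\rangle=D_I[q]\le\|D_I\|_F\le\|D\|_F .
\]
The inequality $\|R-D\|_F\le\|R\|_F$ means $\|D\|_F^2\le2\langle R,D\rangle$. Hence $\|D\|_F\le2$ and $\|Z\|_2\le2/\alpha$. Evaluate the symbols at $i$, and use $\alpha\le1$ from part (i):
\[
\frac{m\Lambda_m}2\le|\widehat R(i)|\le n\big(\|Z\|_2+\|D\|_2\big)\le\frac{4n}\alpha .\qedhere
\]
\end{proof}

Combining the two theorems with Proposition \ref{reduce}(i) and Lemma \ref{catalan}(iii) gives the main result.

\begin{theorem}\label{order}
For every $r\ge1$ there are constants $0<c_r\le C_r$ such that, for all $n\ge r+2$,
\[
c_r\le\alpha_r(\cH_n^\C)\le1,\qquad
c_r\,n\,e^{-4Gn/\pi}\le\alpha_r(\cH_n^\R)\le C_r\,n\,e^{-4Gn/\pi}.
\]
\end{theorem}

Reversing the order of the columns shows that the same holds for square Toeplitz matrices.

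\section{Applications}

We apply these results to the two problems used as illustrations in \cite[Section 4]{LXL}.

\medskip
\noindent{\bf Hankel matrix approximation.}
Let $H\in\cH$, and consider the problem of finding $\Pi_{\cF_r}(H)$. The alternating direction method of multipliers (ADMM) with penalty parameter $\rho>0$ is
\begin{align*}
X^+&=\operatorname*{argmin}_{X\in\cH}\ \tfrac12\|X-H\|_F^2+\langle Z,X-Y\rangle+\tfrac\rho2\|X-Y\|_F^2,\\
Y^+&\in\Pi_{\K(r)}(X^++Z/\rho),\\
Z^+&=Z+\rho(X^+-Y^+).
\end{align*}
A triple $(X,Y,Z)$ is a fixed point exactly when
\[
X=Y\in\cH,\qquad Z\in H-X+\cH^\perp,\qquad X\in\Pi_{\K(r)}(X+Z/\rho).
\]
So the matrices $X$ that occur in fixed points are precisely the $(1/\rho)$-stationary points.

\begin{corollary}
Let $n\ge r+2$ and $\rho_*=1/\alpha_r(\cH_n^\K)$. Then $\rho_*\asymp1$ over $\C$ and $\rho_*\asymp\gamma^n/n$ over $\R$. Moreover:
\begin{itemize}
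\item[(i)] If $\rho>\rho_*$, every best approximation of every $H$ occurs in a fixed point of ADMM.
\item[(ii)] If $\rho<\rho_*$, there is $H\in\cH$ with a unique best approximation $X$ such that no convergent sequence of ADMM triples has $X$ as the first component of its limit.
\end{itemize}
\end{corollary}

\begin{proof}
Only (ii) needs proof. Choose $\alpha$ with $\alpha_r(\cH)<\alpha<1/\rho$. By Proposition \ref{reduce}(ii), some $X\in\Pi_{\cF_r}(H_0)$ is not $\alpha$-stationary for the data $H_0$. After projecting $H_0$ onto $\cH$, we may assume $H_0\in\cH$. Put $H=X+\rho\alpha(H_0-X)$. Since $\rho\alpha<1$, the point $X$ is the unique nearest point to $H$. By \eqref{stat}, it is not $(1/\rho)$-stationary for $H$. The projection has closed graph, so the limit of a convergent sequence of triples is a fixed point.
\end{proof}

For real matrices with $n=20$ and $r=2$, Theorem \ref{upper}(ii) already gives $\rho_*>10^7$. By Theorem \ref{lower}(ii), such large values are needed only at badly conditioned solutions. For $r\ge2$, a real best approximation $X$ of rank $r$ occurs in a fixed point once $\rho$ exceeds $\sigma_{r-1}(X)/\sigma_r(X)$ times a constant depending only on $r$.

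\medskip
\noindent{\bf Low-rank representation.}
Here $\cL$ consists of the real $n\times n$ matrices whose rows sum to one. This set has no a priori step:
\[
\alpha_r(\cL)=0\qquad\text{for every }1\le r<n .
\]
To see this, apply an orthogonal similarity that turns $\cL$ into the set of matrices whose first column is $(1,0,\dots,0)^\top$. Then $\cL^\perp$ consists of the matrices supported on the first column. The lower right block of order $n-1$ of a feasible matrix has rank at most $r-1$.

Let $H=\mathrm{Diag}(1,t,\dots,t,0,\dots,0)$ with $r$ copies of $t\ge1$. By the Eckart--Young theorem for that block, replacing one copy of $t$ by zero gives a nearest feasible point $X$. We have $\sigma_r(X)=1$, while every $Z\in H-X+\cL^\perp$ has an entry equal to $t$. Hence $\alpha_r(\cL)\le1/t$ for all $t\ge1$.

\section{Conclusions}

We have asked whether the step in the $\alpha$-stationarity condition of \cite{LXL} can be chosen before the problem is solved. For unit row sums and for $3\times3$ triangular matrices it cannot. For square Hankel matrices it can, and Theorem \ref{order} gives the exact order of the best step in the matrix size: constant over $\C$, and $ne^{-4Gn/\pi}$ over $\R$.

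We have not determined the dependence on the rank. Over $\C$, our upper bound is of order $1/r$, whereas our lower bound is doubly exponentially small in $r$. The only part of the lower bound that is not polynomial in $r$ is Lemma \ref{slope}. Rectangular and block Hankel matrices are not covered. Finally, our results say when a minimizer is a fixed point, and do not address whether an iteration converges to it.

\end{document}
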